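# Exact Conditions for Almost Sure Field Estimation in Arbitrary Orthonormal Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded field can be estimated from $n$ randomly deployed, noisy, binary sensors by estimating its first $m(n)$ coefficients in an orthonormal basis. The random part of the error vanishes in integrated mean square, in every basis, whenever $m(n)=o(n)$. We determine how many coefficients can be kept if this error must vanish almost surely at almost every point, again in every basis. When coefficients are added one at a time, the necessary and sufficient condition is $\sum_n m(n)(\log n)^2/n^2<\infty$. When they are added only each time the network doubles, it is $\sum_n m(n)/n^2<\infty$. Keeping more coefficients can therefore turn a divergent estimate into a convergent one. Both conditions are cases of one criterion, which also accounts for the amplitude of the basis functions. The converse rests on a sharp weak-type lower bound of Menshov type for projection kernels.

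## I. Introduction

Wang and Ishwar [1] proposed an orthogonal series estimator for a bounded field observed through one-bit sensors with random locations, random thresholds, and unknown noise. When the deployment density is bounded below, their bound on the integrated variance is of order $m(n)/n$ in every orthonormal basis. Their almost sure convergence theorem instead requires uniform bounds on the projection kernels. For the Fourier basis and uniform deployment, it applies only when $m(n)=o(\sqrt n)$.

We ask what can be guaranteed almost surely when nothing is assumed about the basis.

(i) Theorem III.1 gives a sufficient condition involving the number of coefficients, the number of times it is updated, and the amplitude of the basis functions.

(ii) Theorem III.2 shows that the condition is necessary when the updates within each doubling of $n$ have comparable sizes. If it fails, there is a basis in which the estimate is almost surely unbounded at almost every point, for every field and every noise distribution.

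(iii) Theorem III.3 gives the exact condition for each uniformly bounded basis.

For $m(n)\sim n/(\log n)^\gamma$ with $\gamma>0$, the conclusions are as follows.

| Bases | Coefficients are added | Convergence in all such bases iff |
|---|---|---|
| arbitrary | one at a time | $\gamma>3$ |
| $\lVert\phi_j\rVert_\infty=O(e^{(\log j)^\theta})$, $0<\theta\le1$ | one at a time | $\gamma>1+2\theta$ |
| arbitrary | when $n$ doubles | $\gamma>1$ |
| uniformly bounded | in any manner | $\gamma>0$ |

Earlier sharp results on pointwise almost sure behavior concern particular systems. Hall [2] and Härdle [3] proved laws of the iterated logarithm for series estimators built from trigonometric functions or orthogonal polynomials. Greblicki and Pawlak [4] studied pointwise consistency for Hermite series. Arcones [5] characterized the law of the iterated logarithm for certain triangular arrays through conditions on the array itself. We know of no earlier characterization of the sequences $m(n)$ that work in every basis. The condition in Theorem III.3 has the classical form of Prokhorov's criterion [6] and serves here as a benchmark.

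The upper bound uses the dyadic decomposition of Rademacher and Menshov [7], [8]. Menshov's example does not supply the converse, because the estimator sums the terms $\phi_j(x)\phi_j^*(y)$. Both factors must be orthonormal, all terms have equal weight, and the lower bound must hold at a single height.

The closest constructions concern rearranged character systems. Karagulyan [9], using work of Demeter [10], and Lewko [11] obtained maximal partial sums of $M$ terms with $L^2$ norm of order $\log M$. They use unequal coefficients, and their bounds at a single height have order $\sqrt{\log M}$. Proposition III.1 attains order $\log M$ for kernels, with equal weights and at a single height. It shares with those works the ordering of frequencies by slope, in a form close to [11, Lemma 6]. The new ingredient is a matrix of linear size whose rank records the position of the first nonzero entry of a typical vector.

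Section II fixes the model. Section III states the results, and Section IV derives the critical growth rates. Proofs are in Section V, and Section VI concludes.

## II. Problem Formulation

**Field and Sensors:** The model is that of [1]. The domain $\mathcal D\subset\mathbb R^d$ is compact, and we normalize its volume to $1$. The field $f:\mathcal D\to[-a,a]$ is measurable. The sensor locations $X_1,X_2,\ldots$ are iid with a fixed known density $p_X\ge\nu>0$. Sensor $i$ reports
$$B_i=\operatorname{sgn}(f(X_i)+Z_i-T_i)\in\{-1,+1\}.$$
The noise variables $Z_i$ are iid, have mean zero, and lie in $[-b,b]$. The thresholds $T_i$ are iid uniform on $[-c,c]$, where $c=a+b$. Locations, noise, and thresholds are independent, so $\mathbb E[cB_i\mid X_i]=f(X_i)$.

**Estimator:** Let $\{\phi_j\}_{j\ge0}$ be an orthonormal basis of complex $L^2(\mathcal D)$. For a finite index set $J$, put
$$K_J(x,y)=\sum_{j\in J}\phi_j(x)\phi_j^*(y).$$
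The estimator of [1] is
$$\hat f_n(x)=\frac cn\sum_{i=1}^n\frac{B_i\,K_{[0,m(n))}(x,X_i)}{p_X(X_i)}.$$
Its mean is the partial sum $f_{m(n)}(x)$ of the expansion of $f$. Its random error is $S_n=\hat f_n-f_{m(n)}$.

**Schedules:** A *schedule* is a nondecreasing sequence $m(n)$ of positive integers. The $k$th *octave* is the range $2^k\le n\le2^{k+1}$, and its *steps* are the positive increments of $m$ in that range. Write
$$M_k=m(2^k),\qquad J_k=[M_k,M_{k+1}),\qquad \Delta_k=|J_k|,\qquad \beta_k=\max_{j\in J_k}\|\phi_j\|_\infty .$$
Let $L_k$ be the number of steps and $d_k$ the largest step. Put $\underline L_k=\Delta_k/d_k$, so that $\underline L_k\le L_k\le2^k$. If $\Delta_k=0$, set $\underline L_k=0$ and $\beta_k=1$. A schedule is *evenly stepped* if $L_k\le C\underline L_k$ for some constant $C$.

**Convergence Criterion:** A schedule is *stable* for a basis if, for every field and noise distribution, $S_n(x)\to0$ almost surely for almost every $x$. This is the conclusion studied in [1, Theorem III.2]. It gives almost sure consistency almost everywhere whenever $f_{m(n)}\to f$ almost everywhere. A schedule is *universal* if it is stable for every basis.

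## III. Main Results

### A. Maximal error bound and convergence

**Theorem III.1 (Maximal Error Bound).** *For every basis, schedule, field, and noise distribution, and every $k$ with $\Delta_k\le2^{k+1}$,*
$$\mathbb E\int_{\mathcal D}\max_{2^k\le n\le2^{k+1}}|S_n(x)|^2dx\le \frac{C}{2^k}\Big[M_k+\Delta_k\log^2\big(2+\min\{L_k,\beta_k\}\big)\Big],\tag{1}$$
*where $C$ depends only on $c$ and $\nu$. Consequently, the schedule is stable for the basis if*
$$\sum_k2^{-k}\Delta_k\log^2\big(2+\min\{L_k,\beta_k\}\big)<\infty.\tag{2}$$

### B. Divergence results

The next theorem shows that the logarithmic factor in (2) is needed in full.

**Theorem III.2 (Almost Sure Divergence).** *Let $k^3\le\bar\beta_k\le\infty$, and suppose that a schedule satisfies*
$$\sum_k2^{-k}\Delta_k\log^2\big(2+\min\{\underline L_k,\bar\beta_k\}\big)=\infty.\tag{3}$$
*Then there is an orthonormal basis of simple functions, with $\beta_k\le\bar\beta_k$ for all large $k$, such that the following holds at almost every $x$. For every field, every noise distribution, and every deterministic sequence $(z_n)$,*
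$$\limsup_{n\to\infty}|\hat f_n(x)-z_n|=\infty\quad\text{almost surely.}$$

Taking $z_n=f_{m(n)}(x)$ shows that the schedule is not stable. Taking $z_n=0$ shows that the estimate itself is unbounded, even for the zero field. The two theorems give an exact criterion.

**Corollary III.1 (Exact Criterion).** *Let $k^3\le\bar\beta_k\le\infty$. An evenly stepped schedule is stable for all bases with $\beta_k=O(\bar\beta_k)$ if and only if*
$$\sum_k2^{-k}\Delta_k\log^2\big(2+\min\{L_k,\bar\beta_k\}\big)<\infty.$$
*The choice $\bar\beta_k=\infty$ characterizes the universal evenly stepped schedules.*

The divergence is caused by a single sensor landing where some partial sum of the kernel is very large. The following proposition provides enough such locations.

**Proposition III.1 (Large Partial Sums of Kernels).** *There is an absolute constant $C_0\ge3$ with the following property. For every integer $t\ge0$ there are a finite set $\Omega$ with uniform probability, two orthonormal families $(u_j)_{0\le j<M}$ and $(u'_j)_{0\le j<M}$ on $\Omega$ with $3^t\mid M$, and numbers $\lambda,\rho>0$ such that, for every $\xi\in\Omega$,*
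$$\mathbb P\Big\{\xi':\max_{1\le l\le3^t}\Big|\sum_{j<lM/3^t}u_j(\xi)u'_j(\xi')^*\Big|\ge\lambda\Big\}\ge\rho,\tag{4}$$
*and*
$$\lambda^2\rho\ge(t+1)^2M/C_0,\qquad M\rho\ge1,\qquad|\Omega|\le C_0^t.\tag{5}$$

Since $3^t\le M\le|\Omega|$, the parameter $t$ is comparable to $\log M$. The Rademacher–Menshov inequality shows that the first bound in (5) is optimal up to a constant.

### C. Uniformly bounded bases

**Theorem III.3 (Bounded Bases).** *Suppose that $\sup_j\|\phi_j\|_\infty<\infty$ and $m(n)=o(n)$. The schedule is stable for this basis if and only if*
$$\sum_k\exp(-\epsilon2^k/M_k)<\infty\quad\text{for every }\epsilon>0.\tag{6}$$

In particular, $m(n)=o(n/\log\log n)$ is stable for every uniformly bounded basis, whereas $m(n)\sim n/\log\log n$ is stable for none.

## IV. Critical Growth Rates

For $\alpha\ge0$, summation by parts and monotonicity show that the three series
$$\sum_k2^{-k}k^\alpha\Delta_k,\qquad\sum_k2^{-k}k^\alpha M_k,\qquad\sum_n\frac{m(n)(\log n)^\alpha}{n^2}\tag{7}$$
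converge or diverge together. For $\gamma>0$, let $m_\gamma$ be a schedule equal to $\lceil n/(\log n)^\gamma\rceil$ for large $n$. Its steps are eventually of size one, and $\Delta_k=\Theta(2^kk^{-\gamma})$.

### A. Coefficients added one at a time

**Corollary IV.1.** *Every schedule satisfying*
$$\sum_n\frac{m(n)(\log n)^2}{n^2}<\infty\tag{8}$$
*is universal. For schedules with bounded steps, (8) is also necessary. Thus $m_\gamma$ is universal if and only if $\gamma>3$.*

Sufficiency follows from (2), (7), and $L_k\le2^k$. For necessity, octaves with $\Delta_k\le2^{k/2}$ contribute a finite amount to $\sum2^{-k}k^2\Delta_k$. In the other octaves, bounded steps make $\log(2+\underline L_k)$ comparable to $k$, so Theorem III.2 applies.

In particular, $m(n)=\Theta(n^\psi)$ is universal for every $\psi\in(0,1)$. That range is sought in [1] through Proposition III.1(i) of that paper, under an extra hypothesis on the basis. The argument there passes from almost everywhere limits to uniform bounds, which is not valid in general. For example, the $m$-term Fourier kernel is bounded in $m$ at almost every point but has essential supremum $m$. Corollary IV.1 establishes the intended conclusion without the extra hypothesis.

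### B. Coefficients added when the network doubles

**Corollary IV.2.** *A schedule with a bounded number of steps per octave is universal if and only if $\sum_nm(n)/n^2<\infty$.*

Here the logarithms in (2) and (3) are bounded above and below. For $1<\gamma\le3$, the schedule $m_\gamma$ is therefore not universal, although the larger schedule $m_\gamma(2^{\lceil\log_2n\rceil})$ is.

### C. Bases of slowly growing amplitude

**Corollary IV.3.** *Let $0<\theta\le1$. The schedule $m_\gamma$ is stable for all bases with $\|\phi_j\|_\infty=O(e^{(\log j)^\theta})$ if and only if $\gamma>1+2\theta$.*

Indeed, $k/2\le\log j\le k$ for $j\in J_k$ and large $k$. Use (2) for sufficiency, and use (3) with $\bar\beta_k=\max\{k^3,e^{(k/2)^\theta}\}$ for necessity. Both conditions reduce to the behavior of $\sum_kk^{2\theta-\gamma}$.

## V. Proofs

We use two forms of results due to Lévy.

- *Lévy's inequality* [12, Proposition 2.3]. For independent symmetric random vectors $V_i$, one has $\mathbb P(\max_i\|V_i\|\ge u)\le2\,\mathbb P(\|\sum_iV_i\|\ge u)$.
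- *The conditional Borel–Cantelli lemma.* If $(\mathcal G_j)$ is a filtration, $A_j\in\mathcal G_j$, and $\sum_j\mathbb P(A_j\mid\mathcal G_{j-1})=\infty$ almost surely, then almost surely infinitely many $A_j$ occur.

### A. Proof of Theorem III.1

Let $U_i(J)$ be $cB_iK_J(x,X_i)/p_X(X_i)$ minus its mean, and put $\Sigma_n(J)=\sum_{i\le n}U_i(J)$. Orthonormality gives
$$\mathbb E|U_i(J)|^2\le\frac{c^2}\nu\sum_{j\in J}|\phi_j(x)|^2.\tag{9}$$
If the functions indexed by $J$ are bounded by $\beta$, then
$$|U_i(J)|\le C\beta^2|J|,\qquad\mathbb E|U_i(J)|^2\le C\beta^2|J|.\tag{10}$$

Put $N=2^{k+1}$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb P\times dx)$. By (9), $\|\Sigma_N(J)\|^2\le CN|J|$. In the $k$th octave,
$$nS_n=\Sigma_n([0,M_k))+\Sigma_n([M_k,m(n))).$$
Doob's inequality bounds the norm of the maximum of the first term by $C\sqrt{NM_k}$. The second term is dominated by the submartingale $\max_m|\Sigma_n([M_k,m))|$, where $m$ ranges over the values of the schedule in the octave. By Doob's inequality again, it suffices to bound this submartingale at $n=N$.

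We use binary splitting. Pad an ordered list of $L$ items to the next power of two and halve it repeatedly. This produces $1+\lceil\log_2L\rceil$ generations. Generation $g$ has at most $2^g$ disjoint runs, each of at most $2^{1-g}L$ items. Every initial segment is a disjoint union of at most one run from each generation.

First split the list of $L_k$ steps, regarding each step as the set of indices it adds. In every generation,
$$\Big\|\max_J|\Sigma_N(J)|\Big\|\le\Big(\sum_J\|\Sigma_N(J)\|^2\Big)^{1/2}\le C\sqrt{N\Delta_k}.\tag{11}$$
Summing over generations gives $C\sqrt{N\Delta_k}\log(2+L_k)$.

Next suppose that $\beta=\beta_k<\infty$, and split the list of $\Delta_k$ indices instead. Since $\beta\ge1$ and $|J|\le N$, (10) gives
$$\mathbb E|\Sigma_N(J)|^4\le N\mathbb E|U_1(J)|^4+3N^2\big(\mathbb E|U_1(J)|^2\big)^2\le CN^2\beta^6|J|^2 .$$
Summing over generation $g$ and taking fourth roots bounds the left side of (11) by $C\sqrt{N\Delta_k}\,\beta^{3/2}2^{-g/4}$. The bound (11) also remains valid. The total is therefore at most
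$$C\sqrt{N\Delta_k}\sum_{g\ge0}\min\{1,\beta^{3/2}2^{-g/4}\}\le C\sqrt{N\Delta_k}\log(2+\beta).$$
This proves (1).

Under (2), we have $\Delta_k\le2^{k+1}$ eventually, and the right sides of (1) are summable by (7). Tonelli's theorem then gives stability. ∎

### B. Proof of Proposition III.1

Symbols introduced in this subsection are local to it. Write $\mathbb F_3=\{-1,0,1\}$. For a nonzero $h=(h_0,\ldots,h_{R-1})\in\mathbb F_3^R$, let $v(h)$ be the least index with $h_i\ne0$.

**Lemma V.1.** *For every $R\ge1$ there are integers $0\le N_0\le N\le CR$ and an $N\times N$ matrix $A(h)$ over $\mathbb F_3$, with entries affine in $h$, with the following property. For each $0\le v<R$, at least half of the vectors with $v(h)=v$ satisfy*
$$\operatorname{rank}A(h)=N_0+v(h).\tag{12}$$
*The constant $C$ is absolute.*

The proof combines the representation of path sums by matrices, as in Valiant [13], with a graph having unique paths. Such graphs derive from Behrend's sphere construction [14] and its use by Ruzsa and Szemerédi [15].

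*Proof.* We compute each binary digit of $v(h)$ with a small matrix. Fix $e\ge0$ with $2^e\le R$, and put
$$Q=\lceil R/2^e\rceil,\qquad r=\lceil\log_3(8Q^2)\rceil.$$
Set $h_i=0$ for $i<0$, and define
$$G_i(h)=\prod_{j=1}^r(1-h_{i2^e-j})(1+h_{i2^e-j}),\qquad0\le i<Q.$$
Thus $G_i$ is the indicator that the $r$ entries preceding position $i2^e$ vanish. For $i\ge Q$, let $G_i=0$, written as a product of $2r$ zero factors.

Let $h$ be uniform subject to $v(h)=v$, and put $i_*=\lfloor v/2^e\rfloor$. For $i\le i_*$ we have $G_i=1$. For $i_*<i<Q$, the window either contains $v$ or consists of $r$ independent uniform entries. Hence
$$G_i(h)=\mathbf 1\{i\le i_*\}\quad\text{for all }i\ge0\tag{13}$$
fails with probability at most $Q3^{-r}\le2^e/(8R)$. With probability at least $3/4$, (13) holds for all $e$ simultaneously.

Put $F=2\lceil\sqrt Q\rceil$ and $H=\lceil(5F)^{1/3}\rceil$. For $0\le p<F$, let $I_p=\{pF,\ldots,pF+F-1\}$. Inner products in the integer grid $\{1,\ldots,H\}^5$ take at most $5H^2$ values, and $H^5/(5H^2)\ge F$. We can therefore choose distinct grid vectors $\theta_0,\ldots,\theta_{F-1}$ of equal Euclidean length. For each $p$, we can also choose distinct grid points $z_i$, $i\in I_p$, with a common value of $\langle z_i,\theta_p\rangle$.

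Build a directed graph with a root $o$, vertices $p^-$ and $p^+$ for each $p$, and $2r+1$ layers, each a copy of $\{1,\ldots,(2r+1)H\}^5$. For each $i\in I_p$, insert the path
$$p^-\to z_i\to z_i+\theta_p\to\cdots\to z_i+2r\theta_p\to p^+\tag{14}$$
through the successive layers. Label its first edge $(-1)^i$, its last edge $1$, and its $2r$ inner edges by the factors of $G_i$. An inner edge determines $\theta_p$ and then $i$, so the labels are well defined.

The weight of a path is the product of its labels. Join $o$ to $p^-$ by two paths through new vertices, with affine labels and with weights $G_{pF}$ and $-G_{(p+1)F}$. Join $p^+$ to $o$ in the same way. The number of vertices is
$$N_e\le C(rF+r^6H^5)\le CQ^{0.9},$$
because $H^5=O(Q^{5/6})$ and $r=O(\log(2Q))$.

The only paths from $p^-$ to $p^+$ that avoid $o$ are those in (14). Indeed, such a path enters the layers at some $z_i$ and leaves at some $z_{i'}+2r\theta_p$, with $i,i'\in I_p$. The sum of its $2r$ displacements has inner product $2r|\theta_p|^2$ with $\theta_p$. By the Cauchy–Schwarz inequality, every displacement equals $\theta_p$.

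Every cycle passes through $o$. Let $\Pi$ be the sum of the cycle weights. Under (13), the difference $G_{pF}-G_{(p+1)F}$ equals $1$ for the block $I_p$ containing $i_*$ and $0$ for all other blocks. Since $F$ is even, that block gives
$$\Pi=\sum_{i=pF}^{i_*}(-1)^i=1-(i_*\bmod2).$$

Let $\Gamma_e(h)$ be the matrix of edge labels. Deleting the row and column of $o$ leaves a nilpotent matrix. The corresponding submatrix of $I-\Gamma_e$ is thus invertible, and expanding its inverse as a geometric series shows that the Schur complement is $1-\Pi$. Under (13), therefore,
$$\operatorname{rank}(I-\Gamma_e(h))=N_e-1+\big(\lfloor v/2^e\rfloor\bmod2\big).$$

Let $A$ be block diagonal, with $2^e$ copies of $I-\Gamma_e$ for each $e$. Whenever (13) holds for all $e$, we obtain (12) with $N_0=\sum_e2^e(N_e-1)$. Finally,
$$N=\sum_e2^eN_e\le C\sum_{2^e\le R}2^e(2R/2^e)^{0.9}\le CR.\qquad∎$$

We now prove the proposition. For $t=0$, take a one-point space, constant functions equal to $1$, and $M=\lambda=\rho=1$.

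For $t\ge1$, apply the lemma with $R=3t$, and call a nonzero $h$ *regular* if it satisfies (12). Identify $\mathbb F_3^R$ with the ring $\mathcal R=\mathbb F_3[\tau]/(\tau^R)$. Put
$$\omega=e^{2\pi\sqrt{-1}/3},\qquad\psi(h)=\omega^{h_{R-1}},\qquad\eta(h)=h_{v(h)}\in\{\pm1\}.$$
Every additive character of $\mathcal R$ has the form $h\mapsto\psi(hy)$ for a unique $y$. Let $\mathcal H$ be the set of regular $h$ with $v(h)<2t$.

*Step 1: the two families.* Let
$$\Omega=\mathcal R\times\mathcal R\times\mathbb F_3^{2N}\times\mathbb F_3^{2N},$$
with points $\xi=(w,y,g,\zeta)$. Then $|\Omega|\le C^t$.

For $h\in\mathcal H$, the bilinear form $g^{\mathsf T}(A(h)\oplus A(h))g'$ has rank $r=2(N_0+v(h))$. In suitable coordinates on each side, it equals $\sum_{i\le r}g_ig'_i$. Using those coordinates, define for $\iota\in\mathbb F_3^r$
$$\chi_{h,\iota}(g)=3^{r/2}\mathbf 1\{(g_1,\ldots,g_r)=\iota\},\qquad\chi'_{h,\iota}(g')=\omega^{-\sum_{i\le r}\iota_ig'_i}.$$
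For fixed $h$, both families are orthonormal, and
$$\sum_\iota\chi_{h,\iota}(g)\chi'_{h,\iota}(g')^*=3^{N_0+v(h)}\omega^{g^{\mathsf T}(A(h)\oplus A(h))g'}.\tag{15}$$

Our index is $j=(h,\mu,\iota,z)$, where $h\in\mathcal H$, $\mu\in\mathcal R/(\tau^{R-v(h)})$, $\iota$ is as above, and $z=(z_1,z_2)\in\mathbb F_3^N\times\mathbb F_3^N$. Define
$$\begin{aligned}
u_j(\xi)&=\eta(h)\,\psi\big(h(\mu w+y)\big)\,\chi_{h,\iota}(g)\,\omega^{z_1^{\mathsf T}A(w)z_2+z\cdot\zeta},\\
u'_j(\xi)&=\psi\big(h(\mu w+y)\big)\,\chi'_{h,\iota}(g)\,\omega^{z_1^{\mathsf T}(A(w)-A(0))z_2+z\cdot\zeta}.
\end{aligned}$$
Each family is orthonormal. Averaging over $\zeta$ separates distinct $z$, and for equal $z$ the last factors cancel. Averaging over $(w,y)$ then separates distinct $(h,\mu)$, and averaging over $g$ separates distinct $\iota$.

There are $2\cdot3^{R-v-1}$ elements with $v(h)=v$, at least half of them regular. For $v<2t$, each regular one contributes $3^{R-v}9^{N_0+v}9^N$ indices. With $\Lambda=9^{R+N_0+N}$, it follows that
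$$\tfrac23t\Lambda\le M\le\tfrac43t\Lambda.\tag{16}$$
Group the indices by $(\mu_0,\ldots,\mu_{t-1})$. Since $R-v(h)>t$, this gives $3^t$ groups of equal size. Order the groups lexicographically, with $-1<0<1$.

*Step 2: a set of points $\xi'$.* Fix $\xi$, and let $\xi'=(w',y',g',\zeta')$ be uniform. The exponent in (15) is affine in $h$. The power of $\omega$ there thus equals $\sigma\psi(hy_0)$, where $\sigma$ and $y_0$ depend only on $(g,g')$ and $|\sigma|=1$. The variables
$$\bar w=w-w',\qquad\bar y=y-y'+y_0,\qquad\bar\zeta=\zeta-\zeta'$$
are independent and uniform. Put
$$\Theta=\sum_z\omega^{z_1^{\mathsf T}A(\bar w)z_2+z\cdot\bar\zeta}.$$
For an integer $t<s\le2t$, consider three conditions.

(a) The element $\bar w$ is regular and $v(\bar w)=s$. This has probability at least $3^{-s-1}$.

(b) We have $\bar y=-\bar\mu\bar w$ for some $\bar\mu\in\mathcal R$, and at least $t/6$ of $\bar\mu_0,\ldots,\bar\mu_{t-1}$ vanish. Given $\bar w$ as in (a), divisibility has probability $3^{-s}$. These $t$ digits are then uniquely determined and uniformly distributed. Their number of zeros has mean $t/3$ and is at most $t$, so it is at least $t/6$ with probability at least $1/5$.

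(c) We have $\Theta\ne0$. Given $\bar w$ as in (a), put the bilinear form in diagonal form. Each of its $N_0+s$ pairs of coordinates contributes a factor of modulus $3$. Each remaining coordinate contributes $3$ if the corresponding dual coordinate of $\bar\zeta$ vanishes, and $0$ otherwise. So (c) has probability $9^{N_0+s-N}$, and on this event
$$|\Theta|=3^{2N-N_0-s}.\tag{17}$$

The product of these probability bounds does not depend on $s$. Summing over $s$, we find that (a)–(c) hold for some $s$ with probability at least
$$\rho:=t\,9^{N_0-N}/15.$$

*Step 3: a large partial sum.* Assume (a)–(c). The sum of $u_j(\xi)u'_j(\xi')^*$ over the groups that strictly precede the group of $\bar\mu$ equals $\sigma\Theta P$, where
$$P=\sum_{h\in\mathcal H}\eta(h)3^{N_0+v(h)}\sum_{\mu\prec\bar\mu}\psi\big(h\bar w(\mu-\bar\mu)\big).$$
Classify $\mu\prec\bar\mu$ by its first differing digit:
$$\mu-\bar\mu\equiv\delta\tau^{\ell-1}\pmod{\tau^\ell},\qquad1\le\ell\le t.$$
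The allowed values of $\delta$ form the set $\varnothing$, $\{-1\}$, or $\{-1,1\}$, according as $\bar\mu_{\ell-1}$ equals $-1$, $0$, or $1$.

For fixed $(h,\ell,\delta)$, the inner sum vanishes unless $\tau^\ell h\bar w=0$. In that case it equals
$$3^{R-v(h)-\ell}\,\psi(\delta\tau^{\ell-1}h\bar w).$$
This is real if $v(h)>R-\ell-s$. If $v(h)=R-\ell-s$, its phase is $\omega^{\delta\eta(h)\eta(\bar w)}$. Hence
$$\operatorname{Im}P=-\frac{\sqrt3}2\,\eta(\bar w)\sum_{\ell:\ \bar\mu_{\ell-1}=0}3^{N_0+R-\ell}\,\#\{h\in\mathcal H:v(h)=R-\ell-s\}.$$
Since $0\le R-\ell-s<2t$, each count is at least $3^{\ell+s-1}$. By (b) and (17),
$$|\sigma\Theta P|\ge\lambda:=\frac{t\,3^{R+2N}}{12\sqrt3}.$$
This proves (4). Finally, (16) gives
$$\lambda^2\rho=\frac{t^3\Lambda}{6480}\ge\frac{t^2M}{8640},\qquad M\rho\ge\frac2{45}\,9^R>1.$$
Thus (5) holds for a sufficiently large absolute constant $C_0$. ∎

### C. Proof of Theorem III.2

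*Step 1: parameters.* Let $t_k$ be the largest integer with
$$C_0^{10t_k}\le2+\min\{\underline L_k,\bar\beta_k\}.$$
By (3), $\sum_k2^{-k}\Delta_k(t_k+1)^2=\infty$. Choose numbers
$$0\le\epsilon_k\le w_k\le2^{-k}\Delta_k(t_k+1)^2$$
with $w_k\to0$, $\epsilon_k=o(w_k)$, and $\sum_k\epsilon_k=\infty$. To do so, cap the terms of the divergent series at $1$, and twice use the Abel–Dini fact that dividing terms by their partial sums preserves divergence.

Retain only the sufficiently large $k$ with $\epsilon_k\ge k^{-2}$. From these, remove an infinite subset on which $\sum\epsilon_k<\infty$, and call the remaining octaves *active*. The sum of $\epsilon_k$ over active octaves diverges, and infinitely many indices $j$ lie outside the active sets $J_k$.

For an active $k$, apply Proposition III.1 with $t=t_k$, and put $\Delta'_k=2^kw_k/(t+1)^2$. For large $k$,
$$2^kk^{-4}\le\Delta'_k\le\Delta_k,\qquad M\le C_0^t\le(2+2^k)^{1/10}.$$
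There is therefore a positive integer $q$ with
$$\Delta'_k/4\le qM\le\Delta'_k/2.\tag{18}$$

Replace $\Omega$ by $\Omega\times\mathbb Z_q\times\{\pm1\}$. In both families, replace each function by its $q$ products with the characters of $\mathbb Z_q$, all multiplied by the sign coordinate. Each new family has $qM$ orthonormal functions in $3^t$ equal groups. They have mean zero and modulus at most $C_0^{t/2}$. Summing over the characters shows that (4) now holds with $q\lambda$ and $\rho/q$ in place of $\lambda$ and $\rho$.

We will place these families on disjoint sets $E_k$ and $W_k$ of measures
$$|E_k|=\epsilon_k,\qquad|W_k|=\frac q{2^k\rho}.$$
By (5) and (18),
$$(4k^4C_0^t)^{-1}\le|W_k|\le w_k.\tag{19}$$

The groups must also fit between values visited by the schedule. If $t\ge1$, its definition gives $3^t\le\underline L_k/2$, so $d_k\le\Delta_k/(2\cdot3^t)$. Round each point $M_k+l\Delta_k/3^t$ up to a value of $m(n)$ in the octave. This divides $J_k$ into $3^t$ runs, each of length at least
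$$\Delta_k/(2\cdot3^t)\ge qM/3^t.$$
For $t=0$, use the single run $J_k$.

*Step 2: the basis.* We choose simple functions inductively. Throughout, we maintain a finite partition of $\mathcal D$ with respect to which all functions and sets chosen so far are measurable. A function with zero integral on every cell is orthogonal to all earlier choices.

At an active octave, let $E_k$ occupy the fraction $\epsilon_k$ of each cell. Choose $W_k\subset\{p_X\le2\}\setminus E_k$. This is possible for large $k$ because $|\{p_X\le2\}|\ge1/2$. Choose maps $\xi:E_k\to\Omega$ and $\xi':W_k\to\Omega$ that are uniformly distributed on the intersection of their domains with each cell. The functions
$$\frac{u_j(\xi(x))}{\sqrt{2|E_k|}}\mathbf 1_{E_k}(x)+\frac{u'_j(\xi'(x))}{\sqrt{2|W_k|}}\mathbf 1_{W_k}(x)\tag{20}$$
are orthonormal and integrate to zero on each cell. By (19), their amplitudes are at most
$$2k^2C_0^t\le2k^2(2+\bar\beta_k)^{1/10}\le\bar\beta_k$$
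for large $k$. Put the $l$th group in the $l$th run of $J_k$.

Fill the other positions of $J_k$ one at a time. Each *filler* vanishes on $E_k\cup W_k$, has constant modulus elsewhere, has norm one, and integrates to zero on every current cell. Its modulus is at most $2$.

The positions outside active octaves are used to ensure completeness. Fix a sequence of simple functions dense in $L^2(\mathcal D)$. Take its first member outside the span of the functions already chosen, and normalize its component orthogonal to that span. Refine the partition immediately to make this new function measurable. Hold it until an unused position outside the active octaves permits its amplitude, which must happen because $\bar\beta_k\to\infty$. Place it there and repeat. All other positions receive fillers of modulus one on $\mathcal D$.

Every member of the dense sequence eventually lies in the span. We have thus obtained a complete orthonormal system with the required amplitudes.

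For $x\in E_k$, only the functions (20) contribute to $K_{[M_k,m(n))}(x,y)$ within the octave. This kernel vanishes for $y\notin E_k\cup W_k$. By (4), (5), and (18), there is a set $Y_{k,x}\subset W_k$, of measure at least $|W_k|\rho/q=2^{-k}$, on which
$$\max_{2^k\le n\le2^{k+1}}|K_{[M_k,m(n))}(x,y)|\ge\frac{q\lambda}{2\sqrt{|E_k||W_k|}}\ge2^k\kappa_k,\qquad\kappa_k:=\frac14\sqrt{\frac{w_k}{C_0\epsilon_k}}\to\infty.\tag{21}$$
The sets $E_k$ are independent under Lebesgue measure, and their measures have infinite sum. Almost every $x$ therefore belongs to infinitely many of them.

*Step 3: divergence.* Fix such an $x$, a field, a noise distribution, and a sequence $(z_n)$. Take a large active $k$ with $x\in E_k$. For $2^{k-1}<i\le2^k$, consider the iid vectors
$$\Xi_i=\left(\frac{cB_iK_{[M_k,m(n))}(x,X_i)}{p_X(X_i)}\right)_{2^k\le n\le2^{k+1}},$$
equipped with the maximum norm. Let $\Xi'_i$ be independent copies, and put $u=c2^{k-1}\kappa_k$.

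By (21), $\mathbb P(\|\Xi_i\|\ge u)\ge\nu2^{-k}$. Also, $\mathbb P(\Xi'_i=0)\ge1/2$ for large $k$, since $|E_k\cup W_k|\to0$. Hence
$$\mathbb P\big(\max_i\|\Xi_i-\Xi'_i\|\ge u\big)\ge1-e^{-\nu/4}.$$
For every fixed vector $v$, symmetrization and Lévy's inequality give
$$\mathbb P\Big(\Big\|v+\sum_i\Xi_i\Big\|\ge\frac u2\Big)\ge\frac12\,\mathbb P\Big(\Big\|\sum_i(\Xi_i-\Xi'_i)\Big\|\ge u\Big)\ge\frac{1-e^{-\nu/4}}4.\tag{22}$$

The vector with coordinates
$$n\big(\hat f_n(x)-z_n\big)-2^k\big(\hat f_{2^k}(x)-z_{2^k}\big)$$
equals $\sum_i\Xi_i$ plus a function of the other sensors. Apply (22) conditionally on those other sensors. It follows that, given the first $2^{k-1}$ sensors, the event
$$\max_{2^k\le n\le2^{k+1}}|\hat f_n(x)-z_n|\ge c\kappa_k/12$$
has probability at least $(1-e^{-\nu/4})/4$.

This event depends only on the first $2^{k+1}$ sensors. Apply the conditional Borel–Cantelli lemma along infinitely many such $k$, spaced at least two apart. Almost surely infinitely many of the events occur, and $\kappa_k\to\infty$. ∎

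### D. Proof of Theorem III.3

Let $\beta$ bound all the basis functions. The constants below may depend on $c$, $\nu$, and $\beta$.

*Sufficiency.* Put $N=2^{k+1}$ and $M=M_{k+1}$. Apply the maximal form of Bernstein's inequality to real and imaginary parts. By (10), for almost every $x$ and $0<u\le1$,
$$\mathbb P\Big(\max_{n\le N}|\Sigma_n(J)|\ge uN\Big)\le4\exp(-c_1u^2N/|J|).$$
Split $[0,M)$ as in Section V-A. Fix $0<\epsilon\le1$ and use $u=\epsilon2^{-g/4}$ in generation $g$. These values sum to less than $7\epsilon$, and $n\ge N/2$ in the octave. Thus
$$\mathbb P\Big(\max_{N/2\le n\le N}|S_n(x)|\ge14\epsilon\Big)\le4\sum_{g\ge0}2^g\exp\Big(-\frac{c_1\epsilon^22^{g/2}N}{2M}\Big)\le C\exp\Big(-\frac{c_1\epsilon^2N}{2M}\Big)$$
for large $k$. By (6) these probabilities are summable, which proves stability.

*Necessity.* Take $f=0$, so that $B_i$ is a fair sign independent of $X_i$. Put $M=M_k$, $U_i=U_i([0,M))$, and $\sigma_k^2(x)=\mathbb E|U_i|^2$. By (10), $\sigma_k^2\le CM$.

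The function $K_{[0,M)}(y,y)$ has integral $M$ and is at most $\beta^2M$. At least half of its integral therefore comes from $\{p_X\le2\beta^2\}$, and
$$\int_{\mathcal D}\sigma_k^2(x)\,dx=c^2\int_{\mathcal D}\frac{K_{[0,M)}(y,y)}{p_X(y)}\,dy\ge\frac{c^2M}{4\beta^2}.$$
Hence, for some $c_2>0$, each set $D_k=\{\sigma_k^2\ge c_2M\}$ has measure at least $c_2$.

Let $x\in D_k$. Either the real or the imaginary part of $U_i$ has variance at least $c_2M/2$, and we work with that part. A sum of $M$ independent copies is symmetric, has second moment at least $c_2M^2/2$, and has fourth moment at most $CM^4$. By the Paley–Zygmund inequality, it is at least $c_3M$ with probability at least $c_3$, for some $c_3\in(0,1)$.

Fix $0<\epsilon\le1/4$ and put $g_k=\lceil\epsilon2^k/M\rceil$. For large $k$, the sensors $2^{k-1}<i\le2^k$ contain $g_k$ disjoint groups of size $M$. Require each group sum to be at least $c_3M$ and the sum over the remaining sensors in this range to be nonnegative. By symmetry, we may reverse these signs to agree with the sum over the earlier sensors. Therefore
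$$\mathbb P\big(|S_{2^k}(x)|\ge c_3\epsilon\ \big|\ \text{first }2^{k-1}\text{ sensors}\big)\ge\tfrac12c_3^{g_k}.$$

If the schedule is stable, the conditional Borel–Cantelli lemma forces
$$\sum_k\mathbf 1_{D_k}(x)\,c_3^{g_k}<\infty$$
for almost every $x$. This sum is bounded on some set of measure greater than $1-c_2/2$. That set meets every $D_k$ in measure at least $c_2/2$, so integrating over it gives $\sum_kc_3^{g_k}<\infty$. Since $\epsilon$ can be arbitrarily small, (6) follows. ∎

## VI. Concluding Remarks

Almost sure convergence in every basis is possible with nearly as many coefficients as integrated mean square convergence allows. For evenly stepped schedules the loss is determined exactly. The critical scale is $n/(\log n)^3$ when coefficients are added one at a time, and two of the three logarithms are recovered by updating the truncation point only when the network doubles.

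Two cases are not settled here. For very uneven steps, $\log\underline L_k$ and $\log L_k$ need not be comparable, so Theorems III.1 and III.2 leave a gap. The exact condition is also not determined for unbounded amplitude envelopes smaller than $k^3$, which lie between Corollary III.1 and Theorem III.3.
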